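# Unbiased Updates of a Spectral Factorization and a Curvilinear Search Without Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search along the Levenberg–Marquardt path is cheap when the model Hessian is stored as $QTQ^T$, with $Q$ orthogonal and $T$ tridiagonal. Dennis, Echebest, Guardarucci, Martínez, Scolnik, and Vacchino preserve this form by updating only $T$, and they obtain superlinear convergence by restarting periodically from the exact Hessian. We show that random plane rotations of $Q$ can replace the restarts. The main result is a rank-one update of any spectral factorization that, in exact arithmetic, uses $O(n)$ rotations on average, is exactly unbiased, and has relative variance bounded by a large absolute constant. It yields a Hessian-free curvilinear search whose update has expected cost $O(n^2)$. For functions bounded below with Lipschitz gradient and Hessian, almost every run that converges to a point with positive definite Hessian converges q-superlinearly.

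**Key words.** unconstrained optimization, curvilinear search, factor updating, rank-one modification, randomized algorithms

**AMS subject classifications.** 65K05, 65F15, 90C53

## 1. Introduction

We are concerned with the problem
$$\min_x f(x),\qquad f\in C^1(\mathbb R^n),\quad n\ge2,$$
and with methods that seek a step from the current iterate $x_c$ on the path $s(\mu)=-(H_c+\mu I)^{-1}g(x_c)$. Here $g=\nabla f$ and $H_c$ is a symmetric model Hessian. Unmarked norms are Euclidean. For a random matrix we write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|_F^2$.

Dennis et al. [4] store $H_c=QT_cQ^T$ and apply a sparse secant update to the tridiagonal factor. Since $Q$ does not move, the model is confined to a space of dimension $2n-1$. Their superlinear convergence results therefore require that the Hessian be evaluated and refactored every $q$ iterations. For $LU$ factors, the restarts of Dennis and Marwil [5] were removed by Johnson and Austria [11], who update both factors. A Cholesky or $QR$ factorization can absorb a rank-one change with $O(n)$ plane rotations [8]. This suggests our question: *can $O(n)$ plane rotations of $Q$ per iteration replace the restarts of* [4]?

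They can, provided the update is only required to be correct on average. The middle factor can even be kept diagonal. Given $H=Q\Lambda Q^T$, a symmetric $U$ of rank at most two, and $\varepsilon\in(0,1]$, we apply an expected $O(n/\varepsilon^2)$ plane rotations to $Q$ and obtain $H_+=Q_+\Lambda_+Q_+^T$ with
$$\mathbb EH_+=H+U,\qquad \operatorname{Var}H_+\le\varepsilon^2\|U\|_F^2. \tag{1}$$
Nothing is assumed about the eigenvalues. Because the error is unbiased and proportional to the correction, the fixed value $\varepsilon=\frac12$ suffices for superlinear convergence. The secant equation holds only in the mean, and our constants are far too large for practical use.

The closest earlier work concerns deterministic accuracy. The classical rank-one modification [2] needs a dense matrix product to update the eigenvectors. The fast multipole technique of Gu and Eisenstat [9] reduces the cost to $n^2$ times a factor that grows with the required precision. Frandsen and Sankowski [7] maintain normal forms of generic symmetric matrices in $O(n^2\log n)$ operations per update. Jiang, Jin, and Mokhtari [10] avoid factorizations by solving the shifted systems iteratively, with a cost bound that grows like the square root of the condition number. The $O(n^2)$ cost of our update contains none of these extra factors.

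Kotłowski and Neu [12] obtain cheap unbiased updates in online learning by sampling pairs of eigenvectors. Such sampling does not give (1). For even $n$, keeping the off-diagonal entries of $Q^TUQ$ on a random perfect matching, scaled by $n-1$, costs $n/2$ rotations but gives relative variance of order $n$. We know of no earlier construction with $O(n)$ rotations and bounded variance.

Several ingredients are borrowed. We randomize the deflation step of [2]. We average over random hierarchical partitions, as in Petermichl's representation of the Hilbert transform [13], using the exponential cuts of the Mondrian process [18]. Bias is removed by random termination, as in [15]. Unbiased compression of Hessian corrections is used in [19], and updates along rejected steps in [3] and [10].

In §2 we analyze the search under a growth condition on the model Hessians. Section 3 constructs the update and proves (1). Section 4 gives a local rate for the full-step method, and §5 treats the complete algorithm. Section 6 discusses implementation, and §7 compares the method with keeping $Q$ fixed. Throughout, real arithmetic operations, square roots, comparisons, and uniform or exponential random draws are exact and have unit cost.

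## 2. The general algorithm: Global convergence

Fix $\alpha\in(0,\frac12)$ and $\Delta>0$, and let $\mathcal L_0=\{x:f(x)\le f(x_0)\}$.

**Assumption 2.1.** The function $f$ is bounded below. Its gradient has Lipschitz constant $L_1>0$ on an open convex set $\Omega$ containing every point within distance $\Delta$ of $\mathcal L_0$.

Let $\Gamma(x,H)$ be the set of steps $s$ such that $(H+\mu I)s=-g(x)$ for some $\mu\ge0$ with $H+\mu I$ positive semidefinite. The following is a version of the search in [4]. The choice in Step 1 is made explicit in §6.1.

**Algorithm 2.1.** Given $H_c$ and $x_c$ with $g_c=g(x_c)\neq0$, do the following for $\rho=\Delta,\Delta/2,\dots$.

*Step 1.* If $H_c$ is positive definite and $s^N=-H_c^{-1}g_c$ has length at most $\rho$, take $s=s^N$. Otherwise take $s\in\Gamma(x_c,H_c)$ with $\rho/2\le\|s\|\le\rho$.

*Step 2.* Stop with $x_+=x_c+s$ if
$$f(x_c+s)\le f(x_c)+\alpha g_c^Ts. \tag{2}$$

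On exit, let $\bar s$ be the last rejected trial step, or the accepted step if none was rejected.

**Lemma 2.1.** *Let Assumption 2.1 hold, let $x_c\in\mathcal L_0$, and put $B=\|H_c\|+3L_1$. Then Algorithm 2.1 stops, $\|\bar s\|\le4\|x_+-x_c\|$, and*
$$f(x_c)-f(x_+)\ge\frac\alpha6\|g_c\|\min\Big\{\Delta,\frac{\|g_c\|}{2B}\Big\}. \tag{3}$$

*Proof.* For a trial step, semidefiniteness gives $\|g_c\|^2\le\|H_c+\mu I\|(-g_c^Ts)$. Also $\mu\|s\|\le\|g_c\|+B\|s\|$, so $\|H_c+\mu I\|\le2B+\|g_c\|/\|s\|$. Hence
$$-g_c^Ts\ge\tfrac13\|g_c\|\min\{\|s\|,\|g_c\|/B\}. \tag{4}$$
If $\|s\|\le\|g_c\|/B$, then $\frac12L_1\|s\|^2\le\frac16\|g_c\|\|s\|\le-\frac12g_c^Ts$, and (2) holds. The search therefore stops with $\rho\ge\min\{\Delta,\|g_c\|/(2B)\}$. The accepted step either has length at least $\rho/2$ or equals $s^N$, whose length is at least $\|g_c\|/B$. Now (3) follows from (2) and (4).

After a rejection, the accepted step has length at least $\rho/2$. Otherwise it would be $s^N$ and would already have been tried at radius $2\rho$. Thus $\|\bar s\|\le2\rho\le4\|x_+-x_c\|$. □

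An iteration that reaches a stationary point stops there. All asymptotic statements below refer to runs that do not stop.

**Theorem 2.2.** *Let Assumption 2.1 hold, and let $\{x_k\}$ be generated by Algorithm 2.1 with $\|H_k\|=O(k^{3/4})$. Then $\liminf\|g_k\|=0$. If $x_k\to x_*$, $f$ is $C^2$ near $x_*$, and $\nabla^2f(x_*)$ is positive definite, then $\sum_k\|x_k-x_*\|<\infty$.*

*Proof.* If $\|g_k\|$ were eventually bounded away from zero, (3) would give decreases of at least $ck^{-3/4}$ for some $c>0$. This is impossible because $f$ is bounded below.

Under the further hypotheses $g(x_*)=0$, and the quantities $\|g_k\|^2$, $f(x_k)-f(x_*)$, and $\|x_k-x_*\|^2$ eventually agree up to constant factors. Then (3) gives, for large $k$,
$$f(x_{k+1})-f(x_*)\le(1-ck^{-3/4})(f(x_k)-f(x_*)).$$
Hence $\|x_k-x_*\|=O(\exp(-c'k^{1/4}))$ for some $c'>0$. □

## 3. Updating $H_k$

We first treat $Q(\Lambda+\sigma zz^T)Q^T$, where $Q$ is orthogonal, $\Lambda=\operatorname{diag}(\lambda_i)$, $\sigma\ne0$, and $\|z\|=1$. A plane rotation may act on any two coordinates. Each round of the next algorithm separates the eigenvalues, absorbs the rank-one term by rotating, and passes a sample of the remaining error to the next round.

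**Algorithm 3.1.**

*Step 1.* Replace $\Lambda$ by $\Lambda/\sigma$, and apply Algorithm 3.2 to $(Q,\Lambda,z)$.

*Step 2.* Obtain $G,D,\omega,z'$ from Algorithm 3.3. Set $Q\leftarrow QG$ and $\Lambda\leftarrow\sigma D$.

*Step 3.* If $\omega=0$, return $(Q,\Lambda)$. Otherwise toss a fair coin. On heads, return $(Q,\Lambda)$. On tails, set $\sigma\leftarrow2\omega\sigma$ and $z\leftarrow G^Tz'$, and go to Step 1.

Call an index $i$ *active* if $z_i\ne0$.

**Algorithm 3.2.** Scan the active indices in order of increasing $\lambda_i$ and divide them into groups. A group $\mathcal I$ that begins at $i$ takes in the next index $j$ as long as $\lambda_j\le\lambda_i+100\|z_{\mathcal I}\|$. For each completed group, record
$$\nu_{\mathcal I}=\|z_{\mathcal I}\|^2,\qquad \ell_{\mathcal I}=100\sqrt{\nu_{\mathcal I}},\qquad J_{\mathcal I}=[\lambda_i,\lambda_i+\ell_{\mathcal I}].$$
The intervals $J_{\mathcal I}$ are disjoint and $\sum\nu_{\mathcal I}=1$.

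Treat the groups in turn, accumulating all changes of coordinates in $Q$. Let $m$ be the current number of active indices in $\mathcal I$. Repeat the following steps until $m=0$ or a pass with $m=1$ has been made.

*Step 1.* If $m\ge2$, choose an active pair $\mathcal P=\{i,j\}\subset\mathcal I$ with
$$|\lambda_i-\lambda_j|\le4\ell_{\mathcal I}/m,\qquad\|z_{\mathcal P}\|^2\le8\|z_{\mathcal I}\|^2/m. \tag{5}$$
Rotate these two coordinates so that one entry of $z_{\mathcal P}$ vanishes. Write the rotated block of $\Lambda$ as $C+F$, with $C$ its diagonal part. If $m=1$, let $\mathcal P=\{i\}$ be the active index, let $C$ be the midpoint of $J_{\mathcal I}$, and let $F=\lambda_i-C$.

*Step 2.* Put $p=1/(64\sqrt m)$. Replace the block $C+F$ and the vector $z_{\mathcal P}$ by
$$\begin{cases}
C\quad\text{and}\quad z_{\mathcal P}/(1-p)&\text{with probability }1-p,\\[2pt]
C+F/p-z_{\mathcal P}z_{\mathcal P}^T/(1-p)\quad\text{and}\quad0&\text{with probability }p.
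\end{cases}$$
In the second case, diagonalize the block by a rotation if necessary.

**Lemma 3.1.** *Algorithm 3.2 is well defined and uses at most $n-1$ plane rotations and $O(n^2)$ operations. Throughout, $\|z_{\mathcal I}\|^2\le2\nu_{\mathcal I}$, and hence $\|z\|^2\le2$. On exit, the numbers $d_i=\lambda_i+z_i^2$ satisfy*
$$|d_i-d_j|\ge32(|z_i|+|z_j|)\quad\text{for distinct active }i,j. \tag{6}$$

*Proof.* The diagonal entry of an index that survives a pair step is a convex combination of $\lambda_i$ and $\lambda_j$. Thus the active diagonal entries of a group stay in $J_{\mathcal I}$. Over the $m-1$ pairs of neighboring active entries, the gaps sum to at most $\ell_{\mathcal I}$, and the values $\|z_{\mathcal P}\|^2$ sum to at most $2\|z_{\mathcal I}\|^2$. Some pair therefore has
$$\frac{|\lambda_i-\lambda_j|}{\ell_{\mathcal I}}+\frac{\|z_{\mathcal P}\|^2}{2\|z_{\mathcal I}\|^2}\le\frac2{m-1}\le\frac4m,$$
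which gives (5). A pair step lowers $m$, costs $O(n)$, and amounts to one rotation, since two rotations in the same plane combine.

For $p\le1/64$ we have $(1-p)^{-2}-1\le2.05p$. A pass thus multiplies $\|z_{\mathcal I}\|^2$ by at most $1+16.4p/m$. Each value of $m$ occurs at most once in a group, and $\sum m^{-3/2}<2.613$. The total factor is at most $\exp(16.4\cdot2.613/64)<2$.

On exit each group has at most one active index, and its diagonal entry is the midpoint of $J_{\mathcal I}$. For active $i\in\mathcal I$ and $j\in\mathcal I'\ne\mathcal I$,
$$|\lambda_i-\lambda_j|\ge50(\sqrt{\nu_{\mathcal I}}+\sqrt{\nu_{\mathcal I'}})\ge35(|z_i|+|z_j|).$$
Since $z_i^2\le\sqrt2|z_i|$ for every $i$, (6) follows. □

**Lemma 3.2.** *The matrix $S=Q(\Lambda+zz^T)Q^T$ on exit from Algorithm 3.2 has mean equal to its initial value and variance at most $2.7\cdot10^7$.*

*Proof.* Step 1 does not change $S$. In the coordinates it produces, the two outcomes of Step 2 have $\mathcal P\times\mathcal P$ blocks
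$$C+\frac{z_{\mathcal P}z_{\mathcal P}^T}{(1-p)^2}\qquad\text{and}\qquad C+\frac Fp-\frac{z_{\mathcal P}z_{\mathcal P}^T}{1-p}.$$
Their weighted mean is $C+F+z_{\mathcal P}z_{\mathcal P}^T$. The other entries that change are linear in $z_{\mathcal P}$, whose mean is preserved. So $S$ evolves as a martingale.

The conditional variance of a pass is $p(1-p)$ times the squared Frobenius distance between its outcomes. Because $(2-p)/(1-p)^2\le2.05$ and $\|z\|^2\le2$, this squared distance is at most
$$\frac{2\|F\|_F^2}{p^2}+2(2.05)^2\|z_{\mathcal P}\|^4+\frac{2\|z_{\mathcal P}\|^2(\|z\|^2-\|z_{\mathcal P}\|^2)}{(1-p)^2}\le\frac{2\|F\|_F^2}{p^2}+17\|z_{\mathcal P}\|^2.$$
For a pair, $\|F\|_F^2\le(\lambda_i-\lambda_j)^2/2$. Thus for every $m\ge1$ we have $\|F\|_F^2\le8\ell_{\mathcal I}^2/m^2$ and $\|z_{\mathcal P}\|^2\le16\nu_{\mathcal I}/m$. The conditional variance is therefore at most
$$(1.024\cdot10^7+5)\,\nu_{\mathcal I}\,m^{-3/2}.$$
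Martingale increments are orthogonal, so it remains to sum over $m$ and $\mathcal I$. □

**Algorithm 3.3.** Let $D=\operatorname{diag}(\lambda_i+z_i^2)$, and label the active indices $1,\dots,m$ so that $d_1<\dots<d_m$. If $m\le1$, return $G=I$, $D$, $\omega=0$, and any unit vector $z'$. Otherwise proceed as follows.

*Step 1.* Draw independent exponential variables $\tau_l$ with rates $d_{l+1}-d_l$, $1\le l<m$. Let $K$ be the skew-symmetric matrix that vanishes in the inactive rows and columns and has
$$K_{ij}=z_iz_j\tau_{ij},\qquad\tau_{ij}=\min_{i\le l<j}\tau_l,\qquad1\le i<j\le m.$$
Define
$$Y=KD-DK,\qquad M=(I-K/2)^{-1},\qquad G=M(I+K/2)=2M-I.$$

*Step 2.* Let $c_j=\|K\mathbf e_j\|\|Y\mathbf e_j\|$, where $\mathbf e_j$ is the $j$th coordinate vector, and let $c=\sum c_j$. Choose $j$ with probability $c_j/c$, and form
$$a_j=(I-M)\mathbf e_j,\qquad b_j=(I+M)Y\mathbf e_j,\qquad v_\pm=\frac12\Big(\frac{a_j}{\|a_j\|}\pm\frac{b_j}{\|b_j\|}\Big).$$
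Choose a sign with probabilities $\|v_\pm\|^2$, which sum to one. Set $z'=v_\pm/\|v_\pm\|$ and $\omega=\pm\|a_j\|\|b_j\|c/c_j$.

The vectors $a_j$ and $b_j$ are nonzero when $c_j>0$, because $I-M=-MK/2$ and $I+M=M(2I-K/2)$. Although $G$ is dense in general, it has a short factorization.

**Lemma 3.3.** *The matrix $G$ is a product of at most $2(n-1)$ plane rotations. These rotations, $\omega$, and $z'$ can be computed in $O(n^2)$ operations.*

*Proof.* We may restrict attention to the $m\ge2$ active coordinates. Order the gaps so that $\tau_{l_1}\ge\dots\ge\tau_{l_{m-1}}$. Begin with $m$ singleton blocks. At stage $t$, join the blocks containing $l_t$ and $l_t+1$ into one block $\mathcal B_t$. A gap at an end of $\mathcal B_t$ has a value of $\tau$ no larger than that of any gap inside it. Consequently, for $j\notin\mathcal B_t$, the ratio $K_{ji}/z_i$ is the same for all $i\in\mathcal B_t$.

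Put $h_t=z_{l_t+1}\mathbf e_{l_t}-z_{l_t}\mathbf e_{l_t+1}$. By the preceding observation, $Kh_t$ is supported in $\mathcal B_t$. The $h_t$ form a basis of $z^\perp$, so $X=[h_1,\dots,h_{m-1},z]$ is nonsingular. Let $X_\pm=(I\pm K/2)X$. For $t<m$, column $t$ of $X_\pm$ is supported in $\mathcal B_t$.

We triangularize each of $X_\pm$ by rotating rows. Initially all rows are *free*, and every block will always contain exactly one free row. At stage $t$, rotate the free rows of the two blocks being joined so that column $t$ is zero in the first and nonnegative in the second. The first remains free, and the second becomes pivot row $t$.

Each later block contains $\mathcal B_t$ or is disjoint from it, so the later columns remain supported in their blocks. By induction, columns $1,\dots,t$ vanish in all free rows after stage $t$. Taking the last free row as pivot row $m$, we obtain
$$P_\pm X_\pm=\Pi R_\pm.$$
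Here $P_\pm$ are products of $m-1$ plane rotations and $\Pi$ is a common permutation matrix. The matrices $R_\pm$ are upper triangular, and their first $m-1$ diagonal entries are positive.

Since $\det X_+=\det X_-$, the last diagonal entries of $R_\pm$ have the same sign. Moreover,
$$R_+^TR_+=X^T(I-K^2/4)X=R_-^TR_-.$$
Uniqueness of the Cholesky factorization gives $R_+=R_-$. Hence $G=X_+X_-^{-1}=P_+^TP_-$.

Forming $K$, $Y$, and $X_\pm$ and performing the eliminations costs $O(n^2)$. Products of $M=(I+G)/2$ with a vector then cost $O(n)$. □

**Lemma 3.4.** *Suppose that $\|z\|^2\le2$ and (6) holds. Then Algorithm 3.3 gives*
$$\mathbb E[GDG^T+\omega z'z'^T]=\Lambda+zz^T,\qquad\mathbb E\|GDG^T-D\|_F^2\le8,\qquad\mathbb E\omega^2\le\tfrac14.$$

*Proof.* The case $m\le1$ is immediate. Otherwise, the identity
$$(I+K/2)D(I-K/2)=(I-K/2)D(I+K/2)+Y$$
shows that
$$GDG^T=D+MYM^T. \tag{7}$$
The minimum $\tau_{ij}$ is exponential with rate $d_j-d_i$. Thus, for distinct active indices,
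$$Y_{ij}=\xi_{ij}z_iz_j,\qquad K_{ij}=Y_{ij}/(d_j-d_i),$$
where each $\xi_{ij}$ is exponential with mean one. All other entries vanish. Hence $D+\mathbb EY=\Lambda+zz^T$ and $\mathbb E\|Y\|_F^2\le2\|z\|^4\le8$. Since $\|M\|\le1$, the second assertion follows from (7).

Given the $\tau_l$, the mean of $\omega z'z'^T$ is the symmetric part of
$$\sum_ja_jb_j^T=(I-M)Y(I+M)^T,$$
which is $Y-MYM^T$. Together with (7), this proves the first assertion.

Next, $\|a_j\|\le\frac12\|K\mathbf e_j\|$ and $\|b_j\|\le2\|Y\mathbf e_j\|$, so $|\omega|\le c\le\|K\|_F\|Y\|_F$. The Cauchy–Schwarz inequality gives $\mathbb E\xi_{ij}^2\xi_{kl}^2\le24$. With sums over active indices,
$$\mathbb E\omega^2\le24\|z\|^4\sum_{i\ne j}\frac{z_i^2z_j^2}{(d_i-d_j)^2}. \tag{8}$$
By (6), the intervals with centers $d_j$ and radii $32|z_j|$ have disjoint interiors. The function $(t-d_i)^{-2}$ is convex on each of them with $j\ne i$, so
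$$\sum_{j\ne i}\frac{64|z_j|}{(d_j-d_i)^2}\le\int_{|t-d_i|\ge32|z_i|}\frac{dt}{(t-d_i)^2}=\frac1{16|z_i|}.$$
Using $2z_i^2z_j^2\le|z_i|^3|z_j|+|z_i||z_j|^3$, we see that the sum in (8) is at most $\|z\|^2/1024$. Thus $\mathbb E\omega^2\le24\cdot8/1024<\frac14$. □

These lemmas combine to give the main result.

**Theorem 3.5.** *Let $Q$ be orthogonal, $\Lambda$ diagonal, $\sigma\ne0$, and $\|z\|=1$. Algorithm 3.1 makes more than $r$ rounds with probability at most $2^{-r}$. Each round uses at most $3(n-1)$ plane rotations and $O(n^2)$ operations. The output satisfies*
$$\mathbb E[Q_+\Lambda_+Q_+^T]=Q(\Lambda+\sigma zz^T)Q^T,\qquad\operatorname{Var}[Q_+\Lambda_+Q_+^T]\le10^8\sigma^2.$$

*Proof.* The counts follow from Step 3 and Lemmas 3.1 and 3.3. Let $\sigma_r$ be the value of $\sigma$ after $r$ rounds, taken to be zero once the algorithm has returned. Let $S_r$ be the corresponding matrix $Q(\Lambda+\sigma_rzz^T)Q^T$.

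Step 3 either discards or doubles the rank-one term, with equal probabilities. By Lemmas 3.1, 3.2, and 3.4, $\{S_r\}$ is therefore a martingale. Conditionally on the first $r$ rounds,
$$\mathbb E\sigma_{r+1}^2=2\sigma_r^2\,\mathbb E\omega^2\le\sigma_r^2/2.$$
Step 1 contributes conditional variance at most $2.7\cdot10^7\sigma_r^2$. The contribution of Steps 2 and 3 is at most their mean squared distance from $\sigma_rQDQ^T$, with $Q$ taken after Step 1. This is at most $(2\cdot8+2\cdot\frac12)\sigma_r^2$. Hence
$$\sum_r\mathbb E\|S_{r+1}-S_r\|_F^2\le3\cdot10^7\sum_r\mathbb E\sigma_r^2\le6\cdot10^7\sigma^2.$$
Thus $S_r$ converges in mean square. It is almost surely equal to the output for large $r$, and both assertions follow. □

**Corollary 3.6.** *Let $U=\sigma_1w_1w_1^T+\sigma_2w_2w_2^T$ with $w_1,w_2$ orthonormal, and let $0<\varepsilon\le1$. From $H=Q\Lambda Q^T$ one can obtain a spectral factorization satisfying (1) with an expected $O(n/\varepsilon^2)$ plane rotations and $O(n^2/\varepsilon^2)$ operations.*

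*Proof.* Put $N=\lceil10^8/\varepsilon^2\rceil$. Add each nonzero term $(\sigma_i/N)w_iw_i^T$ a total of $N$ times by Algorithm 3.1, using $z=Q^Tw_i$ with the current $Q$. The errors are martingale differences, so the total variance is at most $10^8(\sigma_1^2+\sigma_2^2)/N$. □

*Remark.* The order $n$ is optimal. Take $Q=I$, and let every entry of $U$ be $1/n$. If a method uses $R$ rotations, at least $n-2R$ rows of $H_+$ have no nonzero off-diagonal entries. Then (1) forces $\varepsilon^2\ge(n-2\mathbb ER)(n-1)/n^2$. For $\varepsilon\le\frac12$, this gives $\mathbb ER\ge n/4$.

We now apply the corollary to Powell's symmetric Broyden correction [14].

**Algorithm 3.4.** Given $H=Q\Lambda Q^T$, $s\ne0$, and $y$, put $r=y-Hs$ and
$$U=\frac{rs^T+sr^T}{s^Ts}-\frac{r^Ts}{(s^Ts)^2}ss^T.$$
Diagonalize $U$ on the span of $r$ and $s$, and obtain $H_+$ from Corollary 3.6 with $\varepsilon=\frac12$.

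This update obeys a mean-square form of the bounded deterioration principle of [1].

**Lemma 3.7.** *For every symmetric matrix $A$,*
$$\mathbb E\|H_+-A\|_F^2\le\|H-A\|_F^2-\frac{\|y-Hs\|^2}{4\|s\|^2}+\frac{4\|y-As\|^2}{\|s\|^2}. \tag{9}$$

*Proof.* Let $\mathcal N=\{X=X^T:Xs=0\}$. Direct calculation shows that $Us=r$, that $U\perp\mathcal N$, and that
$$\|r\|^2\le\|U\|_F^2\|s\|^2\le2\|r\|^2;$$
see also [6, Chap. 9]. Let $Z$ be the same correction computed for $A$ in place of $H$. Write $H-A=X+P$, with $X\in\mathcal N$ and $P\perp\mathcal N$. The matrix $P+U-Z$ annihilates $s$ and is orthogonal to $\mathcal N$, so it is zero. By (1),
$$\mathbb E\|H_+-A\|_F^2\le\|H-A\|_F^2-\|P\|_F^2+\|Z\|_F^2+\tfrac14\|U\|_F^2.$$
Now use $\|P\|_F^2\ge\frac12\|U\|_F^2-\|Z\|_F^2$ and the norm bounds for $U$ and $Z$. □

## 4. Local superlinear convergence

We next study the full-step iteration.

**Algorithm 4.1.** Given $x_k$ and $H_k=Q_k\Lambda_kQ_k^T$, set $s_k=-H_k^{-1}g_k$, $x_{k+1}=x_k+s_k$, and $y_k=g_{k+1}-g_k$. Obtain $H_{k+1}$ from Algorithm 3.4 with $(s_k,y_k)$.

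Write $e_k=\|x_k-x_*\|$ and $\delta_k=\|y_k-H_ks_k\|/\|s_k\|$. Here and in §5, a run that has stopped is continued as a constant sequence with $\delta_k=0$.

**Assumption 4.1.** The point $x_*$ is stationary and $A=\nabla^2f(x_*)$ is nonsingular. On the closed ball of radius $e_0$ about $x_*$, the function $f$ is $C^2$ and $\|\nabla^2f(x)-A\|\le L\|x-x_*\|$.

The next bound has the $k^{-k/2}$ form known for dense quasi-Newton methods [17]. Its constants do not depend on $n$.

**Theorem 4.1.** *Under Assumption 4.1, put $\gamma=\|A^{-1}\|$ and*
$$\theta=\gamma\big(\|H_0-A\|_F^2+3L^2e_0^2\big)^{1/2}.$$
*Let $0<\beta<1$ and suppose that $\theta\le\sqrt\beta/4$. With probability at least $1-\beta$, Algorithm 4.1 is well defined, converges q-superlinearly to $x_*$, and satisfies*
$$\|g_k\|\le\Big(\frac{3\theta}{\sqrt{\beta k}}\Big)^k\|g_0\|\qquad\text{for all }k\ge1.$$

*Proof.* Let $\kappa\le\infty$ be the first index with $\gamma\|H_k-A\|_F>\frac14$. For $k<\kappa$ we have $\|H_k^{-1}\|\le4\gamma/3$. Since $\gamma Le_0\le\frac14$, induction gives
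$$e_{k+1}\le\|H_k^{-1}\|\big(\|H_k-A\|+\tfrac12Le_k\big)e_k\le\tfrac12e_k.$$
Consequently,
$$\frac{4\|y_k-As_k\|^2}{\|s_k\|^2}\le L^2(e_k+e_{k+1})^2\le3L^2(e_k^2-e_{k+1}^2).$$
By (9), the sequence
$$W_k=\|H_k-A\|_F^2+3L^2e_k^2+\tfrac14\sum_{j<k}\delta_j^2,$$
stopped at $\kappa$, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\beta$ it never exceeds
$$W_0/\beta=\theta^2/(\beta\gamma^2)\le1/(16\gamma^2).$$
On that event $\kappa=\infty$ and $\sum\delta_k^2\le4\theta^2/(\beta\gamma^2)$.

Finally, $g_{k+1}=y_k-H_ks_k$, so $\|g_{k+1}\|\le\frac43\gamma\delta_k\|g_k\|$. The arithmetic-geometric mean inequality gives the stated bound. Since $\delta_k\to0$ and $A$ is nonsingular, $e_{k+1}/e_k\to0$. □

## 5. Global superlinear convergence

The complete method may start from any spectral factorization, for example $Q_0=\Lambda_0=I$. It never evaluates a Hessian or refactors its model.

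**Algorithm 5.1.**

*Step 1.* Obtain $x_{k+1}=x_k+s_k$ and $\bar s_k$ from Algorithm 2.1, choosing trial steps as in §6.1.

*Step 2.* Put $\bar y_k=g(x_k+\bar s_k)-g_k$. Obtain $H_{k+1}$ from Algorithm 3.4 with $(\bar s_k,\bar y_k)$.

We use the following theorem of Robbins and Siegmund [16]. Suppose that nonnegative sequences adapted to a filtration $\{\mathcal F_k\}$ satisfy
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+a_k)V_k+b_k-c_k.$$
Then, almost surely on the event $\sum(a_k+b_k)<\infty$, the sequence $V_k$ has a finite limit and $\sum c_k<\infty$.

**Theorem 5.1.** *Under Assumption 2.1, Algorithm 5.1 has $\liminf\|g_k\|=0$ almost surely.*

*Suppose also that $\nabla^2f$ is Lipschitz continuous on $\Omega$. Then, for almost every run that converges to a point $x_*$ with $\nabla^2f(x_*)$ positive definite, the convergence is q-superlinear. For all large $k$ in such a run, $H_k$ is positive definite and the first trial step is $-H_k^{-1}g_k$, which is accepted.*

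*Proof.* Let $\mathcal F_k$ be generated by the draws made up to the construction of $H_k$. Then $s_k$, $\bar s_k$, and $\bar y_k$ are $\mathcal F_k$-measurable. Taking $A=0$ in (9) gives
$$\mathbb E[\|H_{k+1}\|_F^2\mid\mathcal F_k]\le\|H_k\|_F^2+4L_1^2.$$
Apply the Robbins–Siegmund theorem to $\|H_k\|_F^2/(k+1)^{3/2}$. It shows that $\|H_k\|=O(k^{3/4})$ almost surely. Theorem 2.2 now gives the first assertion. It also gives $\sum\|s_k\|<\infty$ for almost every run of the kind considered in the second.

Let $L$ be the Lipschitz constant of the Hessian, and put
$$A_k=\nabla^2f(x_k),\quad V_k=\|H_k-A_k\|_F^2,\quad\eta_k=\sqrt nL\|s_k\|,\quad\delta_k=\frac{\|\bar y_k-H_k\bar s_k\|}{\|\bar s_k\|}.$$
Since $\|A_{k+1}-A_k\|_F\le\eta_k$, we have
$$V_{k+1}\le(1+\eta_k)\big(\|H_{k+1}-A_k\|_F^2+\eta_k\big).$$
For $A=A_k$, the last term of (9) is at most $L^2\|\bar s_k\|^2\le16\eta_k^2$, by Lemma 2.1. Therefore
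$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le(1+\eta_k)(V_k+\eta_k+16\eta_k^2)-\tfrac14\delta_k^2.$$
It follows that $\delta_k\to0$ almost surely on the event $\sum\|s_k\|<\infty$.

Fix a run converging to $x_*$ for which these conclusions hold, and let $A=\nabla^2f(x_*)$. Then $\bar s_k\to0$ and $\|(H_k-A)\bar s_k\|=o(\|\bar s_k\|)$. Because the shift $\mu$ is nonnegative,
$$-g_k^T\bar s_k\ge\bar s_k^TH_k\bar s_k=(1+o(1))\,\bar s_k^TA\bar s_k.$$
Taylor's theorem now gives
$$f(x_k+\bar s_k)-f(x_k)=g_k^T\bar s_k+(\tfrac12+o(1))\,\bar s_k^TA\bar s_k\le(\tfrac12+o(1))\,g_k^T\bar s_k.$$
So $\bar s_k$ satisfies (2) for large $k$. By the definition of $\bar s_k$, no trial was rejected and $s_k=\bar s_k$. Once $\|s_k\|<\Delta/2$, this first trial must be $s^N$, with $H_k$ positive definite. Hence
$$\|g_{k+1}\|=\delta_k\|s_k\|\le\delta_k(e_k+e_{k+1}).$$
Since $\|g_{k+1}\|$ is eventually at least a positive multiple of $e_{k+1}$, we obtain $e_{k+1}/e_k\to0$. □

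**Corollary 5.2.** *Under all the smoothness hypotheses of Theorem 5.1, suppose that $\mathcal L_0$ is bounded and contains exactly one stationary point $x_*$, at which the Hessian is positive definite. Then Algorithm 5.1 almost surely converges q-superlinearly to $x_*$, from every $H_0$.*

*Proof.* The point $x_*$ is the unique global minimizer. By compactness and Theorem 5.1, a subsequence converges to it. Thus $f(x_k)$ decreases to $f(x_*)$, and every limit point equals $x_*$. Apply Theorem 5.1 again. □

We assume uniqueness directly. The proof of [4, Thm. 5.1] deduces it from quasi-convexity, but $3x^4-8x^3+6x^2$ is quasi-convex, has a nondegenerate minimizer at $0$, and is also stationary at $1$.

## 6. Implementation

### 6.1. Computing trial steps

Sort the eigenvalues so that $\lambda_1$ is least, and let $\hat g=Q^Tg_c$. Suppose that Step 1 of Algorithm 2.1 does not select $s^N$. For $t>0$, define
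$$\psi(t)^2=\sum_i\frac{\hat g_i^2}{\max\{t,\lambda_i-\lambda_1\}^2}.$$
Then $\psi(t)/2\le\|s(t-\lambda_1)\|\le\psi(t)$. The function $\psi^2$ is continuous, decreases weakly to zero, and has the form $a/t^2+b$ between breakpoints.

If $\psi(0+)>\rho$, one scan solves $\psi(t)=\rho$, and we take $\mu=t-\lambda_1$. This shift is positive. That is clear if $\lambda_1\le0$, and otherwise it follows from $\|s(\mu)\|\le\rho<\|s^N\|$.

If $\psi(0+)\le\rho$, then $g_c$ is orthogonal to the eigenspace of $\lambda_1$. Also $\lambda_1\le0$, since otherwise $\|s^N\|\le\psi(\lambda_1)\le\rho$. The step $-(H_c-\lambda_1I)^+g_c$ has length $\psi(0+)$, and we add a multiple of the first column of $Q$ to reach length $\rho$.

After sorting, a trial step thus costs $O(n)$ operations and one product with $Q$.

### 6.2. Efficiency

An iteration of Algorithm 5.1 uses at most two new gradients, $O(n^2)$ operations per trial, and an expected $O(n^2)$ operations for the update. In the runs described by Theorem 5.1, one trial and one gradient eventually suffice.

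The constant $10^8$ has not been optimized, and nearly all of it comes from Algorithm 3.2. That stage can be skipped when the $d_i$ are already at mutual distance at least $h\ge64$. In that case $\operatorname{Var}Y\le1$, and (8) gives $\mathbb E\omega^2\le24/h^2$. We have made no numerical tests and no analysis of rounding errors.

## 7. Comparison with not rotating

Let $n\ge5$, $v=(\mathbf e_1-\mathbf e_3)/\sqrt2$, and $0<t\le1$, and consider
$$f(x)=\tfrac12\|x\|^2-t\,v^Tx+\tfrac16(v^Tx)^3,\qquad x_0=0.$$
The initial Hessian is $I$. Apply the full-step method of [4] with $Q_0=T_0=I$.

A step parallel to $v$ has zero fourth and fifth entries, so it fails the safeguard [4, (11)]. The implementation in [4] then updates along a multiple of $(1,\dots,1)^T$. That vector is orthogonal to $v$, so $y=s$ and $T$ is unchanged. Until the first restart, the iterates are therefore $x_k=\xi_kv$ with $\xi_{k+1}=t-\xi_k^2/2$. Since $\xi_1=t$ and $\xi_k\in[t/2,t]$ for $k\ge1$,
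$$\|g_{k+1}\|=\tfrac12(\xi_k+\xi_{k+1})\|g_k\|\ge\tfrac t2\|g_k\|,\qquad0\le k<q.$$
Without restarts the convergence is only linear, however small $t$ is.

For the same function and initial model, Theorem 4.1 applies with $\gamma=L=1$ and $\theta\le2t$. If $t\le\sqrt\beta/8$, then with probability at least $1-\beta$ our Algorithm 4.1 satisfies
$$\|g_k\|\le\big(6t/\sqrt{\beta k}\big)^k\|g_0\|\qquad\text{for every }k\ge1,$$
with no restart.
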